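# Formula Interpretations of Bi-nested Sequents for Intuitionistic K: Decidability and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bi-nested sequents used by Gao, Girlando and Olivetti for the intuitionistic modal logic **IK** cannot in general be read as formulas. We ask which of them can. A formula *interprets* a sequent if, in every bi-relational model, it is forced at a world exactly when the sequent holds at that world and at all worlds above it. We prove that it is decidable whether a bi-nested sequent has an interpretation. If it has none, this is certified by a finite model of computably bounded size and one extra accessibility edge, which affects the sequent but no formula. If it has one, the shortest may be exponentially longer than the sequent. Two nearby problems are undecidable: whether a bi-nested sequent is valid in the same models as some formula, and whether a fully labelled sequent with two labels has an interpretation.

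## 1 Introduction

A Gentzen sequent $\Gamma\Rightarrow\Delta$ can be read as the formula $\bigwedge\Gamma\supset\bigvee\Delta$. Such a reading is often taken to distinguish nested calculi from labelled ones [13]. It is available for Fitting's nested sequents for intuitionistic logic [6], and for Straßburger's single-conclusion nested sequents [18] for the modal logic **IK** [5,17].

It is lost in the label-free calculi for **IK** that were designed to produce countermodels. Kuznets and Straßburger [12] prove their multi-conclusion nested calculus sound by a semantic argument, since the usual syntactic translation fails. Gao, Girlando and Olivetti [7], building on [1], use *bi-nested* sequents, with one kind of bracket for each relation of a bi-relational model. They note that these sequents have no formula interpretation, and they place them between nested sequents and the fully labelled sequents of [14].

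The lack of a general translation leaves open the status of each individual sequent. The sequent $\Rightarrow p,[\Rightarrow q]$ says something that no formula says, whereas $\Rightarrow p,[q\vee\neg q\Rightarrow q]$ just says $\Diamond\neg q\supset p$. We therefore ask: *can one tell whether a given bi-nested sequent is expressed by a formula?* To our knowledge this question has not been considered before.

The closest result is due to de Groot, Marcos and Stefanes [11], who characterise **IK** inside intuitionistic first-order logic by invariance under a weakened form of bisimulation. This is a criterion for expressibility, but it ranges over arbitrary structures and gives no algorithm. The known decision procedures and the finite model property [7,10,17] do not give one either, since our question quantifies over all formulas.

Our main result is that the question is decidable. We first show that a sequent has an interpretation exactly when it is unaffected by adding certain *latent* pairs to the accessibility relation. We then show that, if it is affected at all, it is affected by a single pair in a finite model of bounded size. This second step is the main difficulty. A pair is latent because it lies on a cycle of four worlds, which is destroyed by unravelling, and the frame conditions extend this cycle to an infinite zigzag. We fold the zigzag and build a finite model around it.

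We also show that interpretations can be exponentially longer than the sequents they interpret. This holds already for the sequents of [12], to which the decision procedure applies as a special case.

Decidability is sensitive to the formulation of the problem. It fails if the sequent and the formula are only required to be valid in the same models. It also fails for fully labelled sequents with two labels, where even validity is undecidable. Consequently no computable translation of arbitrary labelled sequents into bi-nested ones both preserves and reflects validity.

Section 2 fixes the definitions. Section 3 gives the semantic criterion, and Section 4 turns it into a decision procedure. Section 5 concerns the size of interpretations. The undecidability results are in Section 6, and Section 7 lists open problems.

## 2 The logic IK and bi-nested sequents

Formulas are built from countably many atoms using $\bot,\top,\wedge,\vee,\supset,\Box,\Diamond$, and $\neg A$ abbreviates $A\supset\bot$.

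**Definition 1.** A *model* $\mathcal M=(W,\le,R,V)$ consists of a nonempty pre-ordered set, a binary relation $R$ on it, and a valuation with $V(x)\subseteq V(x')$ whenever $x\le x'$. It must satisfy forward and backward confluence:

- (FC) If $xRy$ and $x\le x'$, then $x'Ry'$ for some $y'\ge y$.
- (BC) If $xRy$ and $y\le y'$, then $x'Ry'$ for some $x'\ge x$.

Propositional connectives are evaluated intuitionistically. Moreover, $x\Vdash\Diamond A$ iff $y\Vdash A$ for some $y$ with $xRy$, and $x\Vdash\Box A$ iff $y\Vdash A$ whenever $x\le x'Ry$.

Forcing of formulas is hereditary along $\le$. The words *successor* and *predecessor* always refer to $R$.

**Definition 2 ([1,7]).** A *bi-nested sequent*, or just *sequent*, has the form
$$\Gamma\Rightarrow\Delta,\langle S_1\rangle,\dots,\langle S_m\rangle,[T_1],\dots,[T_n],$$
where $\Gamma,\Delta$ are finite multisets of formulas and the $S_i,T_j$ are sequents. A world $x$ forces the *implication block* $\langle T\rangle$ iff every $x'\ge x$ forces $T$. It forces the *modal block* $[T]$ iff every successor of $x$ forces $T$. It forces a sequent iff it fails to force some formula on the left, or forces some formula or block on the right.

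A formula or sequent is *valid in* $\mathcal M$ if every world forces it, and *valid* if it is valid in every model. The *components* of $S$ are the occurrences of sequents in $S$, including $S$ itself. The modal depth $md(S)$ counts nested occurrences of $\Box$, $\Diamond$ and $[\cdot]$, and $|S|$ is the length of $S$.

Unfolding the definition, $x\nVdash S$ iff there is a *refutation* of $S$ at $x$. This is a map $h$ from components to worlds such that $h(S)=x$ and, for each component $T$:

- $h(T)$ forces all formulas on the left of $T$ and no formula on its right;
- $h(T)\le h(U)$ for each block $\langle U\rangle$ of $T$, and $h(T)\,R\,h(U)$ for each block $[U]$ of $T$.

**Definition 3.** A formula $A$ is an *interpretation* of $S$ if, in every model, $A$ and $\langle S\rangle$ are forced at the same worlds.

The outer brackets are needed because formulas are hereditary and sequents need not be. With them, $\bigwedge\Gamma\supset\bigvee\Delta$ is an interpretation of $\Gamma\Rightarrow\Delta$.

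We use two standard tools (cf. [2]). A *bounded morphism* is a map that preserves the valuation and satisfies the forth and back conditions for both $\le$ and $R$. It preserves and reflects the forcing of formulas, blocks and sequents. If it is surjective, it also carries (FC) and (BC) over to its target.

A model is *layered of depth $d$* if its worlds are divided into layers $0,\dots,d$, with $\le$ staying inside layers and $R$ leading from each layer to the next. Any model $\mathcal M$ gives a layered model $\mathcal M^d$ on $W\times\{0,\dots,d\}$, where $(x,i)\le(x',i)$ iff $x\le x'$, and $(x,i)R(y,i+1)$ iff $xRy$. The worlds $x$ and $(x,0)$ agree on all formulas, blocks and sequents of modal depth at most $d$.

## 3 Latent pairs

This section identifies the feature of a model that sequents can detect and formulas cannot.

**Definition 4.** A pair $(x,y)$ is *latent* in $\mathcal M$ if there are $x'\ge x$ and $y'\ge y$ with $x'Ry$ and $xRy'$. For a set $L$ of latent pairs, $\mathcal M+L$ is obtained by replacing $R$ with $R\cup L$. A *witness* for $S$ is a triple $(\mathcal M,L,r)$ such that $\mathcal M,r\Vdash\langle S\rangle$ and $\mathcal M+L,r\nVdash\langle S\rangle$.

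Every pair in $R$ is latent. Enlarging $R$ by composing it with the order is an idea familiar from the condensed frames of Božić and Došen [3].

**Lemma 1.** *$\mathcal M+L$ is a model, and each world forces the same formulas in $\mathcal M$ and in $\mathcal M+L$. Refutations and latent pairs of $\mathcal M$ remain such in $\mathcal M+L$.*

*Proof.* Let $(x,y)\in L$, with $x',y'$ as in Definition 4. Condition (FC) for this pair follows from (FC) for $xRy'$, and (BC) follows from (BC) for $x'Ry$.

For formulas we use induction. If $y\Vdash A$ then $y'\Vdash A$, so the pair makes no new formula $\Diamond A$ true. If $z\le x$ then $z\le x'Ry$, so it makes no new formula $\Box A$ false. The last claim is now immediate. ∎

**Example 1.** Let $S_0$ be $\Rightarrow p,[\Rightarrow q]$. Take four worlds with $x\le x'$ and $y\le y'$, and let $R=\{(x,y'),(x',y),(x',y')\}$. Let $p$ hold only at $x'$ and $q$ only at $y'$. Then $S_0$ is valid in this model. The pair $(x,y)$ is latent, and adding it refutes $S_0$ at $x$.

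The next theorem is proved by a saturation argument in the style of van Benthem. Facts (a)–(c) below are essentially those behind the Hennessy–Milner theorem of [11].

**Theorem 1.** *A sequent has an interpretation iff it has no witness.*

*Proof.* By Lemma 1, a sequent with an interpretation has no witness. Conversely, suppose that $S$ has no witness. Then adding latent pairs never changes the value of $\langle S\rangle$. Let $d=md(S)$.

We first show that two worlds forcing the same formulas agree on $\langle S\rangle$. Models form an elementary class, and forcing is first-order definable. Taking a disjoint union and an elementary extension, we may therefore assume that both worlds lie in one $\omega$-saturated model $\mathcal M$.

For $i\le d$, let $th_i(w)$ be the set of formulas of modal depth at most $d-i$ forced at $w$, and let $\Theta_i=\{th_i(w):w\in W\}$. In (b) and (c), let $i<d$ and $t\in\Theta_{i+1}$.

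- (a) If $th_i(w)\subseteq t\in\Theta_i$, then $t=th_i(w')$ for some $w'\ge w$.
- (b) $\{\Diamond A:A\in t\}\subseteq th_i(w)$ iff $t\subseteq th_{i+1}(v)$ for some successor $v$ of $w$.
- (c) $\{A:\Box A\in th_i(w)\}\subseteq t$ iff $t=th_{i+1}(v)$ for some $w',v$ with $w\le w'Rv$.

The right-to-left directions are clear. For the others, by saturation, it suffices to check finite satisfiability. The set $t$ is closed under conjunction and its complement under disjunction. So we need only consider one $A\in t$ and one $B\notin t$ of the permitted depth, and then $(A\supset B)\notin t$. In (a) we get $w\nVdash A\supset B$, and in (b) we get $w\Vdash\Diamond A$, as required. In (c) we get $w\nVdash\Box(A\supset B)$, and (BC) gives $w\le w'Rv$ with $v\Vdash A$ and $v\nVdash B$.

For $s\in\Theta_i$ and $t\in\Theta_{i+1}$, write $s\lhd t$ if the left-hand conditions of (b) and (c) hold with $s$ in place of $th_i(w)$. For $k\le d+1$, define a structure $\mathcal M_k$ with layers $0,\dots,d$:

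- Layers below $k$, and the relations among them, are as in $\mathcal M^d$.
- Layer $i\ge k$ is $\Theta_i$, ordered by inclusion, and each $t$ makes true the atoms it contains. Between two such layers, $R$ is $\lhd$.
- A world $w$ of layer $k-1$ has as successors the sets $th_k(v)$ with $wRv$.

Thus $\mathcal M_{d+1}=\mathcal M^d$. Suppose that $\mathcal M_{k+1}$ is a model, and let $L$ consist of all its latent pairs from layer $k$ to layer $k+1$. By (b) and (c), $(w,t)\in L$ iff $th_k(w)\lhd t$. Together with (a), this shows that applying $th_k$ to layer $k$ is a surjective bounded morphism from $\mathcal M_{k+1}+L$ to $\mathcal M_k$. Hence $\mathcal M_k$ is a model, and passing from $\mathcal M_{k+1}$ to $\mathcal M_k$ preserves the value of $\langle S\rangle$. It follows that $w\Vdash\langle S\rangle$ iff $\mathcal M_0,th_0(w)\Vdash\langle S\rangle$, which proves the claim.

By compactness, $\langle S\rangle$ is therefore equivalent to a classical Boolean combination of formulas. In conjunctive normal form, this is a finite conjunction of conditions "if $w\Vdash A_j$ then $w\Vdash B_j$". Since $\langle S\rangle$ is hereditary, it is equivalent to $\bigwedge_j(A_j\supset B_j)$. ∎

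## 4 Finite witnesses and decidability

We now bound the size of a smallest witness. We first describe a finite model built around a prescribed forest of worlds, and then choose a forest that keeps a latent pair latent. Throughout the section, $S$ is fixed and $d=md(S)$.

### 4.1 A finite model around a forest

Let $\Sigma$ consist of all subformulas of formulas in $S$, all implication blocks occurring in $S$, and $\langle S\rangle$. Every member of $\Sigma$ is hereditary. Let $\mathcal M$ be layered of depth $d$.

**Definition 5.** The *type* of a world $w$ is
$$\tau(w)=\big(\{E\in\Sigma:w\Vdash E\},\ \{\tau(v):wRv\}\big).$$
The first entry is its *label*, and the members of the second are its *children*. We write $\theta\preceq\theta'$ if the label of $\theta$ is included in that of $\theta'$ and every child of $\theta$ is $\preceq$ some child of $\theta'$.

The pre-order $\preceq$ is the analogue for types of the structural inclusion of [1,7]. By heredity and (FC), $w\le w'$ implies $\tau(w)\preceq\tau(w')$. The number of types is at most $t:=t_d$, where $t_0=2^{|\Sigma|}$ and $t_{i+1}=2^{|\Sigma|+t_i}$.

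A *spine* is a finite directed graph $D$ whose underlying undirected graph is a forest. A vertex may have several predecessors. A *placement* is a map $f:D\to W$ that sends edges to $R$-pairs.

**Lemma 2 (Lifting).** *If $f$ is a placement and $f(a)\le w$, then there is a placement $f'$ with $f'(a)=w$ and $f(b)\le f'(b)$ for all $b$.*

*Proof.* Define $f'$ by induction on the undirected distance from $a$. Use (FC) to cross an edge forwards and (BC) to cross it backwards. Leave the other connected parts of $D$ unchanged. ∎

We now order finite pieces of $\mathcal M$ by simulation, a device also used in the decision procedures of [9,17].

**Definition 6.** A *position* is a tuple $(f,a,w_1,\dots,w_m)$ with $m\ge0$, where $f$ is a placement, $a\in D$ and $f(a)Rw_1R\cdots Rw_m$. Its *trace* is $(\tau\circ f,a,\tau(w_1),\dots,\tau(w_m))$. The type $\tau(u)$ of this trace $u$ is $\tau(w_m)$, or $\tau(f(a))$ if $m=0$.

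The structure $\mathcal N=\mathcal N(\mathcal M,D)$ has the traces as worlds.

- The atoms true at $u$ are those in the label of $\tau(u)$.
- The successors of $u$ are its extensions by one child of $\tau(u)$. If $u=(c,a)$, they also include $(c,b)$ for each edge $a\to b$ of $D$.
- A relation $Z$ is a *simulation* if $uZu'$ implies that $\tau(u)\preceq\tau(u')$, that every successor of $u$ is $Z$-related to a successor of $u'$, and that every predecessor of $u$ is $Z$-related to a predecessor of $u'$. The order of $\mathcal N$ is the union of all simulations.

The identity is a simulation, and simulations are closed under union and composition. So the order is a pre-order and is itself a simulation, which gives heredity, (FC) and (BC). Hence $\mathcal N$ is a model, with at most $t^{|D|}\cdot|D|\cdot(t+1)^d$ worlds. By construction,

$(*)$ the types of the successors of $u$ are exactly the children of $\tau(u)$.

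Call a world of $\mathcal N$ *free* if it, and every world $R$-reachable from it, has exactly one predecessor. All traces with $m>0$ are free. Free successors may be ignored when checking a simulation:

**Lemma 3.** *Suppose that $uZu'$ implies the following:*

1. *$\tau(u)\preceq\tau(u')$;*
2. *every predecessor of $u$ is $Z$-related to a predecessor of $u'$;*
3. *every non-free successor of $u$ is $Z$-related to a successor of $u'$.*

*Then $Z$ is contained in the order of $\mathcal N$.*

*Proof.* Close $Z$ under the following rule: if $uZu'$, $v$ is a free successor of $u$, and $v'$ is a successor of $u'$ with $\tau(v)\preceq\tau(v')$, then add $(v,v')$. By $(*)$, such a $v'$ exists for every $v$. In each added pair, the only predecessor of $v$ is $u$, and all successors of $v$ are free. So the closure is a simulation. ∎

**Lemma 4 (Truth Lemma).** *Let $u\in\mathcal N$ and $w\in\mathcal M$ have the same type. Then they agree on all members of $\Sigma$ and on all components and blocks of $S$.*

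*Proof.* We use induction on the expression. Atoms, constants, $\wedge$, $\vee$ and sequents are immediate. The cases of $\Diamond A$ and modal blocks follow from $(*)$.

Each remaining expression $E$ is of the form $A\supset B$, $\Box A$ or $\langle T\rangle$, and belongs to $\Sigma$. It says that a condition $C$ holds at all worlds above the current one. The condition is, respectively, "$A$ fails or $B$ holds", "every successor forces $A$", or "$T$ holds". By the induction hypothesis and $(*)$, a world of $\mathcal N$ and a world of $\mathcal M$ of the same type agree on $C$.

Suppose $w\Vdash E$ and $u\le u'$. Then $E$ is in the label of $\tau(u')$. A world of $\mathcal M$ of type $\tau(u')$ thus forces $E$ and satisfies $C$. Hence $u'$ satisfies $C$, and so $u\Vdash E$.

Suppose $w\nVdash E$. Choose a position $(f,a,w_1,\dots,w_m)$ with trace $u$. Its last world has the type of $w$, so some $w'$ above it violates $C$. Apply Lemma 2 to $D$ with a path of length $m$ attached at $a$. This gives a pointwise larger position $(f',a,w'_1,\dots,w'_m)$ ending in $w'$. Its trace $u'$ violates $C$.

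Relate $(\tau\circ f,b)$ to $(\tau\circ f',b)$ for each $b\in D$, and relate the corresponding initial segments of $u$ and $u'$. Lemma 3 applies and gives $u\le u'$. So $u\nVdash E$. ∎

Taking a one-vertex spine, we see that a sequent which is not valid is refuted in a model of bounded size. In particular, validity of sequents is decidable.

### 4.2 Folding a witness

We first bring a witness into a convenient form. A layered model is *$k$-ranked* if:

- each world in layers $1,\dots,k$ has exactly one predecessor;
- the worlds in layers $0,\dots,k$ have ranks in $\mathbb N$, which are preserved by $R$ within these layers and strictly increased by $\le$ between distinct worlds.

For $u$ in a layer $j\le k$ and for $i\le j$, write $u|i$ for the unique ancestor of $u$ in layer $i$, so that $u|j=u$. By (BC), $u\le u'$ implies $u|i\le u'|i$.

**Lemma 5.** *If $S$ has a witness, then for some $k<d$ there are a $k$-ranked model $\mathcal M$ of depth $d$, a latent pair $e=(x,y)$ with $x$ in layer $k$, and a world $r$ such that $\mathcal M,r\Vdash\langle S\rangle$ and $\mathcal M+\{e\},r\nVdash S$.*

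*Proof.* Pass from the given model to its layered version of depth $d$, copying each latent pair between all consecutive layers. This gives a layered witness with its distinguished world in layer $0$. Now add the pairs one layer at a time. The step at which $\langle S\rangle$ becomes false gives a witness $(\mathcal K,L,r_0)$ in which all pairs of $L$ start in one layer $k$.

Define $\mathcal K'$ by replacing each layer $i\le k$ of $\mathcal K$ with the tuples $(n;w_0,\dots,w_i)$, where $n\in\mathbb N$ is the rank and $w_0R\cdots Rw_i$ is a path starting in layer $0$. A tuple has the valuation of its last entry. It lies below another tuple of its layer if they are equal, or if its rank is smaller and its entries are pointwise $\le$. For $i<k$, its successors are its one-step extensions. For $i=k$, they are the successors of $w_k$ in $\mathcal K$.

By (BC), raising the last entry of a path can be matched by raising the whole path. With (FC), this gives the following facts:

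- $\mathcal K'$ is a $k$-ranked model.
- The map $\lambda$ that takes last entries, and fixes the layers above $k$, is a bounded morphism to $\mathcal K$.
- The pairs in $L'=\{(u,y):(\lambda(u),y)\in L\}$ are latent.

Since $\lambda$ is also a bounded morphism from $\mathcal K'+L'$ to $\mathcal K+L$, the triple $(\mathcal K',L',(0;r_0))$ is a witness.

A refutation uses only finitely many pairs of $L'$. Add these one at a time. Let $e$ be the pair whose addition makes $\langle S\rangle$ false at $(0;r_0)$, and let $\mathcal M$ be the model just before. Finally, choose $r\ge(0;r_0)$ that refutes $S$ in $\mathcal M+\{e\}$. ∎

**Proposition 1.** *If $S$ has a witness, then it has a witness with a single latent pair and at most $t^m\cdot m\cdot(t+1)^d$ worlds, where $m=(d+1)\big(|S|+(d+1)t+1\big)$.*

*Proof.* Take $\mathcal M,k,e=(x,y),r$ from Lemma 5, and a refutation $h$ of $S$ at $r$ in $\mathcal M+\{e\}$. All types are computed in $\mathcal M$.

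*Step 1: the components that lead to $e$.* A modal block $[U]$ of a component $T$ *uses $e$* if $(h(T),h(U))=e$. A component is *critical* if it contains, at any depth, a block that uses $e$. The root $S$ is critical, since $\mathcal M,r\Vdash S$.

If $T$ is critical, then $x$ is reachable from $h(T)$ by steps along $\le$ and $R$, all within layers $0,\dots,k$. So either $h(T)$ is one of the worlds $x|i$, or it has smaller rank than $x$. Let $P$ consist of the worlds $h(T)$ of the second kind and their ancestors.

*Step 2: the zigzag.* We construct chains $x=x_0\le x_1\le\cdots$ and $y=y_0\le y_1\le\cdots$ in $\mathcal M$ such that
$$x_jRy_{j+1}\quad\text{and}\quad x_{j+1}Ry_j\qquad\text{for all } j.$$
The worlds $x_1,y_1$ exist because $e$ is latent. Applying (FC) to $x_jRy_{j+1}$ and $x_j\le x_{j+1}$ gives $y_{j+2}$. Applying (BC) to $x_{j+1}Ry_j$ and $y_j\le y_{j+1}$ gives $x_{j+2}$.

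As $j$ grows, each of the $k+2$ types $\tau(x_j|0),\dots,\tau(x_j|k),\tau(y_j)$ increases along $\preceq$, and does so strictly fewer than $t$ times. So there is $J$ with $1\le J\le(k+2)t$ such that each of these types at index $J$ is $\preceq$ the corresponding type at index $J-1$.

*Step 3: the spine.* Let $D$ be the disjoint union of $P$, with its $R$-edges, and the following graph. For each $0\le j\le J$ it has a path $a^0_j\to\cdots\to a^k_j$ and a vertex $b_j$. In addition, it has an edge $a^k_j\to b_{j'}$ whenever $|j-j'|=1$.

Ignoring directions, these last edges form two disjoint paths, so $D$ is a spine. It has at most $m$ vertices. Define a placement $f$ by
$$f(u)=u\ \ (u\in P),\qquad f(a^i_j)=x_j|i,\qquad f(b_j)=y_j.$$
Let $\mathcal N=\mathcal N(\mathcal M,D)$, and identify each vertex $a$ of $D$ with the world $(\tau\circ f,a)$.

*Step 4: the pair stays latent.* For $0\le j,l\le J$, write $j\sqsubseteq l$ if $j\le l$ or $l\ge J-1$. Let $Z$ relate $a^i_j$ to $a^i_l$, and $b_j$ to $b_l$, whenever $j\sqsubseteq l$. We check the hypotheses of Lemma 3.

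The condition on types holds by monotonicity and the choice of $J$. Edges inside the path of index $j$ are matched by the corresponding edges of index $l$. Any other spine edge at a vertex of index $j$ joins it to a vertex of index $j'=j\pm1$. Match it by the corresponding edge between indices $l$ and $l'$, where $l'=l+1$ if $l<J$, and $l'=J-1$ if $l=J$. If $l\ge J-1$, then $l'\ge J-1$. Otherwise $j\le l$, so $j'\le l'$. In both cases $j'\sqsubseteq l'$.

Hence $a^k_0\le a^k_1$ and $b_0\le b_1$ in $\mathcal N$. Since $a^k_1Rb_0$ and $a^k_0Rb_1$, the pair $\hat e=(a^k_0,b_0)$ is latent in $\mathcal N$.

*Step 5: the relations that lead to $e$ are preserved.* Put $\hat u=u$ for $u\in P$, and $\hat u=a^i_0$ for $u=x|i$. Then $\hat u$ has the type of $u$, and $uRv$ implies $\hat uR\hat v$.

We claim that $u\le v$ implies $\hat u\le\hat v$. If $u\ne v$, then $u$ has smaller rank than $x$, so $u\in P$. Relate the ancestors of $\hat u$, including $\hat u$, to the corresponding ancestors of $\hat v$. Their types are $\preceq$-related because $u|i\le v|i$. Predecessors are matched, and every successor of a vertex of $P$ is free. So Lemma 3 gives $\hat u\le\hat v$.

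*Step 6: the new witness.* By Lemma 4, $\mathcal N,\hat r\Vdash\langle S\rangle$. We show by induction on critical components $T$ that $\mathcal N+\{\hat e\},\widehat{h(T)}\nVdash T$. The formulas of $T$ have the required values by Lemmas 4 and 1. For a block of $T$ with content $U$, there are three cases.

- *$U$ is critical.* Apply Step 5 and the induction hypothesis.
- *The block uses $e$.* Then $h(U)=y$ is in layer $k+1$, so $U$ is not critical and $\mathcal M,y\nVdash U$. By Lemmas 4 and 1, $b_0$ refutes $U$ in $\mathcal N+\{\hat e\}$. The pair $\hat e$ then refutes the block at $a^k_0$.
- *Neither holds.* Then the block already fails at $h(T)$ in $\mathcal M$, and Lemmas 4 and 1 apply.

Taking $T=S$ shows that $(\mathcal N,\{\hat e\},\hat r)$ is a witness. ∎

**Theorem 2 (Decidability).** *It is decidable whether a bi-nested sequent has an interpretation, and if it has one, an interpretation can be computed. Moreover, if $\langle S\rangle$ is equivalent to a formula over finite models, then $S$ has an interpretation.*

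*Proof.* By Theorem 1 and Proposition 1, it suffices to search for a witness among the models of the stated size over the atoms of $S$. If there is none, enumerate first-order proofs until one shows that $\langle S\rangle$ is equivalent to some formula over all models. For the last claim, equivalence to a formula over finite models excludes finite witnesses by Lemma 1. ∎

The bound in Proposition 1 is $(d+2)$-fold exponential, so the decision procedure is elementary for each fixed modal depth. An elementary bound for all depths would give one for **IK** itself, whose complexity is conjectured to be non-elementary (see [8]):

**Proposition 2.** *Let $A$ be a formula without $p$ and $q$. Then $A$ is valid iff $\Rightarrow A,\langle S_0\rangle$ has an interpretation.*

*Proof.* If $A$ is valid, $\top$ is an interpretation. Otherwise take a countermodel of $A$ with $p$ true everywhere, and form its disjoint union with the model of Example 1. Add a least world $r$ with no true atoms and no $R$-edges. Then $r\nVdash A$ and $r\Vdash\langle S_0\rangle$, and adding $(x,y)$ makes $\langle S_0\rangle$ false at $r$. This is a witness. ∎

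## 5 The size of interpretations

A sequent that has an interpretation can still be much more concise than any formula expressing it. For $n\ge1$, let $S_n$ be the sequent $H,H_1,\dots,H_n\Rightarrow p,[\Rightarrow q]$, where
$$H=p\supset\bigvee_{i=1}^n\big(\neg a_i\wedge\Box(q\vee b_i)\big),\qquad H_i=\Diamond(q\wedge b_i)\supset p\vee a_i .$$
It has $O(n)$ symbols, modal depth $1$ and no implication blocks.

**Theorem 3.** *$S_n$ has an interpretation, and every interpretation of $S_n$ has at least $2^n$ distinct subformulas.*

*Proof.* Suppose that $(\mathcal M,L,r)$ is a witness. Then there is a latent pair $(x,y)$ such that $x\ge r$, $x$ forces $H,H_1,\dots,H_n$ but not $p$, and $y\nVdash q$. Take $x',y'$ as in Definition 4.

Since $x$ and $x'$ force $S_n$ in $\mathcal M$, we have $y'\Vdash q$ and $x'\Vdash p$. By $H$, there is $i$ with $x'\Vdash\neg a_i$ and $y\Vdash b_i$. Then $y'\Vdash q\wedge b_i$, and $H_i$ gives $x\Vdash a_i$, a contradiction. By Theorem 1, $S_n$ has an interpretation.

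For the lower bound, define for each $I\subseteq\{1,\dots,n\}$ a model $\mathcal M_I$ with the following worlds:

- For each $K\subseteq\{1,\dots,n\}$, there are worlds $y_K\le y_K^+$ without successors. At $y_K$ exactly the $b_i$ with $i\in K$ hold, and at $y_K^+$ also $q$ holds. This part does not depend on $I$.
- There is a world $x$ at which exactly the $a_i$ with $i\in I$ hold. Its only successor is $y_I^+$.
- For each $i\notin I$, there is a world $x_i\ge x$ at which also $p$ holds. Its successors are $y_I^+$ and all $y_K,y_K^+$ with $i\in K$.

Let $\mathcal M'_I$ have the additional edge $xRy_I$. Both structures satisfy (FC) and (BC), and in both $x$ forces $H,H_1,\dots,H_n$. The block $\langle S_n\rangle$ holds at $x$ in $\mathcal M_I$ and fails there in $\mathcal M'_I$.

Let $A$ be an interpretation, and take a smallest subformula of $A$ on which the two models disagree at $x$. They agree on all formulas at all other worlds, so by minimality its main connective is a modality. It is not $\Diamond$, because $y_I\le y_I^+$. So it is some $\Box B_I$, true at $x$ in $\mathcal M_I$ and false in $\mathcal M'_I$. Thus $y_I\nVdash B_I$, while $y_K\Vdash B_I$ for every $K\not\subseteq I$.

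If $I\ne K$, say $K\not\subseteq I$, then $y_K$ forces $B_I$ but not $B_K$. So the $2^n$ formulas $B_I$ are distinct. ∎

## 6 Relations with other interpretation problems

We now consider two variants of the problem, obtained by weakening the notion of equivalence and by enlarging the class of sequents. Both are undecidable, by the same reduction.

### 6.1 Coding counter machines

A two-counter machine has an initial state $0$ that is never re-entered, a halting state $h$, and one instruction for each state $i\ne h$. An instruction is either "increment counter $\ell$ and go to $j$" or "if counter $\ell$ is zero go to $j$, otherwise decrement it and go to $k$". It is undecidable whether such a machine halts when started with both counters zero [15].

We store counters as positions in the Rieger–Nishimura ladder [16]. Coding counters by ladders of formulas is a known technique (see [4]). Here the relation $R$ will shift the ladder.

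For $\ell\in\{1,2\}$, take atoms $F^\ell_0,F^\ell_1,F^\ell_2$ and put
$$F^\ell_{n+3}=F^\ell_{n+2}\supset (F^\ell_{n+1}\vee F^\ell_n).$$

Write $B\rightleftharpoons C$ for $(B\supset\Box C)\wedge(\Diamond C\supset B)$. A world $z$ forces it iff, whenever $z\le uRv$, we have $u\Vdash B$ iff $v\Vdash C$. If $z$ forces $B_1\rightleftharpoons C_1$ and $B_2\rightleftharpoons C_2$, then it forces $(B_1\vee B_2)\rightleftharpoons(C_1\vee C_2)$. By (FC) and (BC), it also forces $(B_1\supset B_2)\rightleftharpoons(C_1\supset C_2)$. Hence the formula
$$C^\ell_{ij}=\bigwedge_{n<3}\big(F^\ell_{n+i}\rightleftharpoons F^\ell_{n+j}\big)$$
entails $F^\ell_{n+i}\rightleftharpoons F^\ell_{n+j}$ for *every* $n$. Define
$$\mathit{Keep}=C^1_{00}\wedge C^2_{00},\qquad \mathit{Inc}^\ell=C^\ell_{01}\wedge C^{3-\ell}_{00},\qquad \mathit{Dec}^\ell=C^\ell_{10}\wedge C^{3-\ell}_{00}.$$

Take an atom $s_i$ for each state and one further atom $o$, all different from $p$ and $q$. Put $\mathit{Init}=s_0\wedge F^1_1\wedge F^2_1$. Let $\mathit{Step}$ be the conjunction of:

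- $(\Diamond o\vee F^1_0\vee F^2_0\vee s_h)\supset o$;
- for each increment instruction, $s_i\supset o\vee(\Box s_j\wedge\mathit{Inc}^\ell)$;
- for each test instruction, $s_i\wedge F^\ell_1\supset o\vee(\Box s_j\wedge\mathit{Keep})$ and $s_i\supset o\vee F^\ell_1\vee(\Box s_k\wedge\mathit{Dec}^\ell)$.

**Lemma 6.** *Let $X$ be a set of worlds, each of which forces $\mathit{Step}$ and has a successor in $X$. If some world of $X$ forces $\mathit{Init}$ but not $o$, then the machine does not halt.*

*Proof.* Say that $z\in X$ *codes* $(i,c_1,c_2)$ if $z\nVdash o$, $z\Vdash s_i$, and $c_\ell+1$ is the least $n$ with $z\Vdash F^\ell_n$, for both $\ell$. The given world codes $(0,0,0)$.

Suppose that $z$ codes $(i,c_1,c_2)$, and let $z'\in X$ be a successor. The first conjunct of $\mathit{Step}$ gives $i\ne h$ and $z'\nVdash o$. Applied at $z'$, it also gives $z'\nVdash F^\ell_0$.

Since $z\Vdash F^\ell_1$ iff $c_\ell=0$, the other conjuncts make $z$ force the formula $\mathit{Inc}^\ell$, $\mathit{Dec}^\ell$ or $\mathit{Keep}$ that describes the next step, and make $z'$ force the atom of the next state. These formulas shift the least index up by one, down by one, or not at all. So $z'$ codes the next configuration. By induction, the run never reaches $h$. ∎

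**Lemma 7.** *If the machine does not halt, there is a model $\mathcal Z$ whose order is a disjoint union of posets $Z_n$ ($n\in\mathbb Z$), with $R$ leading from each $Z_n$ to $Z_{n+1}$, such that:*

- *every world has a successor and a predecessor, and forces $\mathit{Step}$;*
- *$\mathit{Init}\supset o$ fails somewhere in $Z_0$ and holds everywhere outside $Z_0$.*

*Proof.* Let $\Lambda=\{v_0,v_1,\dots\}\cup\{\infty\}$, where $\infty$ is greatest and $v_m\le v_n$ iff $n=m$ or $n\le m-2$. For $n<3$, make $F_n$ false exactly at the points $\le v_n$. By induction the same holds for all $n$, because $v_{n+3}$ is the only point that is below $v_n$ and $v_{n+1}$ but not below $v_{n+2}$. In particular, the least $n$ with $v_{c+2}\Vdash F_n$ is $c+1$.

Define $\pi(v_{m+1})=v_m$ and $\pi(v_0)=\pi(\infty)=\infty$. This map satisfies the forth and back conditions for $\le$, and $u\Vdash F_{n+1}$ iff $\pi(u)\Vdash F_n$.

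Let $(i,c_1,c_2)$ be the configuration at time $n\ge0$. Take for $Z_n$ a copy of the set of points above $(v_{c_1+2},v_{c_2+2})$ in $\Lambda\times\Lambda$, including this root. Evaluate the atoms $F^\ell_0,F^\ell_1,F^\ell_2$ in coordinate $\ell$. Since the projections satisfy the forth and back conditions, every $F^\ell_m$ is then evaluated in that coordinate. Let $s_i$ be the only state atom true in $Z_n$, and let it hold throughout. Let $o$ hold everywhere except at the root.

Define $R$ from $Z_n$ to $Z_{n+1}$ according to the step taken:

- If counter $\ell$ is decremented, $R$ is the graph of the map that applies $\pi$ to coordinate $\ell$.
- If counter $\ell$ is incremented, $R$ is the converse of the graph of that map from $Z_{n+1}$ to $Z_n$.
- Otherwise, $R$ is the identity.

In each case $R$ is total and surjective, satisfies (FC) and (BC), and relates the root only to the root. The root therefore forces the corresponding formula $\mathit{Dec}^\ell$, $\mathit{Inc}^\ell$ or $\mathit{Keep}$, and does not force $\Diamond o$. As all other worlds force $o$, $\mathit{Step}$ holds everywhere.

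For $n<0$, let $Z_n$ be a copy of the poset $Z_0$ in which only $o$ is true, joined to $Z_{n+1}$ by the identity. The claim about $\mathit{Init}\supset o$ holds because $s_0$ is true only in $Z_0$, whose root forces $\mathit{Init}$ but not $o$. ∎

### 6.2 Validity in the same models

**Theorem 4.** *It is undecidable whether, for a given bi-nested sequent, some formula is valid in exactly the same models.*

*Proof.* Given a machine, put
$$G=\neg p\wedge\Diamond\neg q,\qquad A=G\supset(\mathit{Step}\wedge\Box G),\qquad B=\Box\big((G\wedge\mathit{Init})\supset o\big),$$
and let $S$ be $\Rightarrow A\wedge B,\langle S_0\rangle$.

A world that forces $G$ refutes $S_0$. If $A$ fails somewhere, then it fails at a world forcing $G$, and that world refutes $S$. So $A$ is valid in every model in which $S$ is valid.

Suppose that the machine halts and that $A$ is valid in a model. Apply Lemma 6 to the set of worlds forcing $G$. It shows that $B$ is valid in the model, and hence so is $S$. Thus $S$ and $A$ are valid in the same models.

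Suppose that the machine does not halt. In $\mathcal Z$, let $p$ hold exactly in the $Z_n$ with $n<0$, and let $q$ hold nowhere. Form the disjoint union with the model of Example 1. Add a world $r$ below $x$, $x'$ and all of $Z_{-1}$, with no true atoms and no $R$-edges.

Now $G$ holds exactly in the $Z_n$ with $n\ge0$, and these worlds force $A\wedge B$. All other worlds force $\langle S_0\rangle$. So $S$ is valid in this model. The world $r$ refutes $B$, and once the latent pair $(x,y)$ is added it also refutes $\langle S_0\rangle$, and hence $S$. By Lemma 1, the same formulas are valid before and after the addition. So no formula is valid in exactly the same models as $S$. ∎

### 6.3 Fully labelled sequents

A fully labelled sequent [14] is built from relational atoms $x\le y$ and $xRy$ and labelled formulas $x:A$. An assignment of worlds to labels *refutes* it if it satisfies everything on the left and nothing on the right. The sequent is *valid* if no assignment in any model refutes it.

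For a distinguished label $x$, an *interpretation* is a formula that is forced at $w$ exactly when no refuting assignment sends $x$ to a world $\ge w$. When the relational atoms form a directed tree rooted at $x$, this is Definition 3.

**Theorem 5.** *For labelled sequents of the form*
$$x\le y,\ xRy,\ x:A\ \Rightarrow\ x:B,$$
*both validity and the existence of an interpretation are undecidable.*

*Proof.* Take $A=\mathit{Step}$ and $B=\mathit{Init}\supset o$. Suppose that some assignment refutes the sequent. By (FC), every world above $x$ has a successor above $y$, and hence above $x$. Lemma 6, applied to the set of worlds above $x$, shows that the machine does not halt. So if it halts, the sequent is valid and $\top$ interprets it.

If it does not halt, add to $\mathcal Z$ a least world $w$ with no true atoms and the single new edge $wRw$. Conditions (FC) and (BC) hold for this edge, because every world has a successor and a predecessor. The antecedent of each conjunct of $\mathit{Step}$ fails at $w$, so $w\Vdash A$. Also $w\nVdash B$. Sending both labels to $w$ therefore refutes the sequent.

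Call this model $\mathcal M$. No assignment refutes the sequent in any $\mathcal M^d$, where $\le$ and $R$ are disjoint. But $w$ and $(w,0)$ agree on formulas of modal depth at most $d$. So the sequent has no interpretation. ∎

Since validity of bi-nested sequents is decidable (Section 4.1), we obtain a limit on any extension of the translation in [7].

**Corollary 1.** *No computable map from fully labelled sequents to bi-nested sequents both preserves and reflects validity.*

## 7 Conclusion and future work

A bi-nested sequent fails to have an interpretation exactly when it detects a latent pair. This can always be observed with a single pair in a finite model of bounded size, so the existence of an interpretation is decidable. The problem becomes undecidable when equivalence is weakened to validity in the same models, and also when one label may be reached along both relations.

Two quantitative questions remain. Our decision procedure is non-elementary, and the only lower bound we prove is the reduction from **IK**. Likewise, we do not know whether the exponential lower bound on the size of interpretations is close to optimal.

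It would also be interesting to allow blocks in antecedents. The reduction to a single latent pair relies on refutations being finite, and it does not cover that extension.
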